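\documentclass[leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\cC}{\mathcal C}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Ex}{Example}[section]
\theoremstyle{remark}
\newtheorem{Rem}{Remark}[section]

\title{On monotone metrics induced by arbitrary pairs of maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monotone metric obtained by pairing two functions of the density matrix is
known to be a Wigner-Yanase-Dyson metric. We prove that for $n\times n$
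matrices with $n\ge 91$ the functional calculus is not needed: the conclusion
holds for any two $C^2$ maps from a non-empty open set of states to the
self-adjoint matrices. It also holds for $C^2$ maps into dual spaces of
dimension up to $n^2+n^2/8000-2$. It fails in dimension $2n^2-1$, and it fails
for $C^1$ maps. For unitarily covariant maps and $n\ge5$ we find the critical
dimension to within one.

Key words and phrases: Monotone metrics, Wigner-Yanase-Dyson information,
duality pairings, Gauss equation.
\end{abstract}

\section{Introduction}

By a theorem of Petz (1996), the quantum versions of Fisher information form a
family $g^f$ of riemannian metrics on the manifold $\cD_n^1$ of invertible
$n\times n$ density matrices, indexed by operator monotone functions $f$. The
Wigner-Yanase-Dyson (WYD) metrics belong to this family, and they have the form
\begin{equation}\label{eq:intro}
 g_\rho(X,Y)=\Tr\big(D_\rho\Phi(X)\cdot D_\rho\Psi(Y)\big),
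\end{equation}
where $\Phi(\rho)=\rho^p/p$ and $\Psi(\rho)=\rho^{1-p}/(1-p)$, or
$\Phi(\rho)=\rho$ and $\Psi(\rho)=\log\rho$. Hasegawa and Petz (1997) and
Hasegawa (2003) showed, under a boundary condition, that no other monotone
metric arises if $\Phi=\varphi(\rho)$ and $\Psi=\chi(\rho)$ for scalar
functions $\varphi,\chi$. Gibilisco and Isola (2004) removed the boundary
condition. Grasselli (2004) and Jen\v cov\'a (2003) obtained related
characterisations from the duality of connections, the connections being those
defined by the $\alpha$-embeddings or by relative $g$-entropies. More recently
Lesniewski (2026) proved that for $n\ge3$ the Wigner-Yanase metric
($p=\frac12$) is the only monotone metric of constant curvature.

The characterisations of the WYD family just quoted prescribe the form of the
maps or of the connections. However, formula \eqref{eq:intro} makes sense for
any two maps with values in a vector space $V$ and in its dual. Our aim is to
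characterise the WYD metrics in this generality. We prove the following
(Theorem \ref{thm:main}).

\begin{quote}\itshape
Let $n\ge91$ and $n^2\le\dim V\le\max\{n^2,\ n^2+n^2/8000-2\}$. On a non-empty
open subset of $\cD_n^1$, a monotone metric is the pull-back of the pairing of
$V$ with $V^*$ by two $C^2$ maps if and only if it is a WYD metric.
\end{quote}

No symmetry of the maps is assumed, and a single value of $n$ is enough. The
permitted excess of $\dim V$ over $n^2$ has the right order of magnitude, since
there is a counterexample with $\dim V=2n^2-1$. The statement concerns the
metric and not the maps, because the WYD metrics are also induced by pairs that
do not come from the functional calculus (Example \ref{ex:proj}).

For arbitrary maps there is no functional equation to start from. We use
instead the Gauss equation, which says that the curvature operators are
commutators up to an error of small rank. The Jacobi identity then bounds the
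rank of one curvature operator. The bound can hold only if a four-point
determinant built from $f$ vanishes, and this gives back the functional
equation of Hasegawa and Petz.

We also treat unitarily covariant maps (Theorem \ref{thm:cov}). For these and
$n\ge5$ the characterisation holds whenever $\dim V<2n^2-2$, which is optimal
to within one. Moreover we compute, for every monotone metric, the limit of
$n^{-2}$ times the least dimension of a covariant pair.

Section 2 derives the curvature identities satisfied by the pull-back of a
pairing. Section 3 recalls monotone metrics and gives the four-point condition.
In section 4 we compute the components of the curvature that we need. The main
theorem is proved in section 5, and section 6 deals with covariant pairs.

\section{Pull-back of duality pairings and curvature}

Let $(\cM,g)$ be a smooth riemannian manifold, with curvature
$R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$. Let $V$ be a finite dimensional
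real vector space, and $\langle\cdot,\cdot\rangle$ its pairing with $V^*$.

\begin{Def}
A pair of $C^1$ maps $\Phi:\cM\to V$, $\Psi:\cM\to V^*$ \emph{induces} $g$ if
$$
 \langle D_\rho\Phi(X),D_\rho\Psi(Y)\rangle=g_\rho(X,Y)
 \qquad\text{for all }\rho\in\cM,\quad X,Y\in T_\rho\cM.
$$
The \emph{dimension} of the pair is $\dim V$, and its \emph{codimension} is
$m=\dim V-\dim\cM\ge0$.
\end{Def}

This is the pull-back of Gibilisco and Isola (2004) for linear targets. Such
pairs are also the statistical embeddings of Lauritzen (1987); see Marugame
(2021).

Let $\cH$ be a finite dimensional real vector space with a non-degenerate
symmetric bilinear form $(\cdot,\cdot)$, possibly indefinite. If
$F:\cM\to\cH$ is an isometric immersion with second fundamental form $h$, the
Gauss equation reads
\begin{equation}\label{eq:gauss}
 g(R(X,Y)Z,W)=(h(Y,Z),h(X,W))-(h(X,Z),h(Y,W)).
\end{equation}
It is enough that $F$ be $C^2$. Indeed, in local coordinates
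$(F_{jk},F_l)=\Gamma_{jk,l}$ is smooth, and mollifying $F$ shows that
$$
 \partial_i(F_{jk},F_l)-\partial_j(F_{ik},F_l)=(F_{jk},F_{il})-(F_{ik},F_{jl})
$$
in the sense of distributions, hence pointwise. Substituting
$F_{ij}=\sum_k\Gamma_{ij}^kF_k+h_{ij}$ gives \eqref{eq:gauss}.

For $m=0$ the next statement is the curvature formula for Hessian metrics (Shima
(2007), Amari and Armstrong (2014)). The passage to $V\oplus V^*$ is a standard
device, see for instance Hitchin (1997).

\begin{Prop}\label{prop:gauss}
Suppose that a $C^2$ pair of codimension $m$ induces $g$, and let
$E=T_\rho\cM$. There are a space $\cN$ of dimension $2m$ with a non-degenerate
symmetric bilinear form, and linear maps $K_X:E\to E$, $A_X:E\to\cN$ depending
linearly on $X\in E$, such that $g(K_XY,Z)$ is symmetric in $X,Y,Z$ and
\begin{equation}\label{eq:KA}
 R(X,Y)=-[K_X,K_Y]+A_X^*A_Y-A_Y^*A_X .
\end{equation}
\end{Prop}
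\begin{proof}
Give $\cH=V\oplus V^*$ the form
$((v,\xi),(v',\xi'))=\frac12(\langle v,\xi'\rangle+\langle v',\xi\rangle)$.
Then $F=(\Phi,\Psi)$ is an isometric immersion. The involution
$\tau(v,\xi)=(v,-\xi)$ satisfies $(\tau a,\tau b)=-(a,b)$, and the symmetry of
$g$ gives $(F_j,\tau F_k)=0$. So there is an orthogonal decomposition
$$
 \cH=D_\rho F(E)\oplus\tau D_\rho F(E)\oplus\cN
$$
into non-degenerate subspaces, with $\dim\cN=2m$. Write
$h(X,Y)=\tau D_\rho F(K_XY)+A_XY$. The expression
$g(K_{\partial_i}\partial_j,\partial_k)=-(F_{ij},\tau F_k)$ is symmetric in
$i,j$. Differentiating $(F_j,\tau F_k)=0$ gives
$(F_{ij},\tau F_k)=(F_{ik},\tau F_j)$, so it is symmetric in $j,k$ too. Now
\eqref{eq:KA} is equation \eqref{eq:gauss}.
\end{proof}

From now on all tensors are extended complex multilinearly. In particular $g$
is bilinear, and $A_X^*$ is the adjoint for the bilinear forms. Set
\begin{equation}\label{eq:Omega}
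 (X\wedge Y)Z=g(Y,Z)X-g(X,Z)Y,\qquad \Omega(X,Y)=R(X,Y)-\tfrac14X\wedge Y .
\end{equation}

\begin{Lem}\label{lem:jacobi}
In the setting of Proposition \ref{prop:gauss}, let $X_1,X_2,X_3,u$ be
complexified tangent vectors, and write $K_i=K_{X_i}$, $A_i=A_{X_i}$. If
\begin{equation}\label{eq:cond}
 A_iu=0\quad(i=1,2,3),\qquad (A_iK_j-A_jK_i)u=0\quad(i<j),
\end{equation}
then, summing over the cyclic permutations of $1,2,3$,
$$
 \sum_{\rm cyc}K_1\Omega(X_2,X_3)u=\sum_{\rm cyc}\Omega(X_2,X_3)K_1u .
$$
\end{Lem}
\begin{proof}
Since $K_iX_j=K_jX_i$, we have $\sum_{\rm cyc}K_1(X_2\wedge X_3)=0$. Taking
adjoints, $\sum_{\rm cyc}(X_2\wedge X_3)K_1=0$. By \eqref{eq:KA} and the Jacobi
identity,
$$
 \sum_{\rm cyc}[K_1,\Omega(X_2,X_3)]
 =\sum_{\rm cyc}K_1(A_2^*A_3-A_3^*A_2)-\sum_{\rm cyc}A_1^*(A_2K_3-A_3K_2),
$$
and the right hand side annihilates $u$.
\end{proof}

\section{Paired monotone metrics}

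We write $M_n$ for the complex $n\times n$ matrices, $e_{ij}$ for the matrix
units, $H_n$ for the self-adjoint matrices and $\cD_n$ for the positive
definite ones. The trace identifies $H_n$ with its dual. The complexified
tangent space of $\cD_n^1$ consists of the traceless matrices.

Throughout, $f:(0,\infty)\to(0,\infty)$ is operator monotone, with $f(1)=1$ and
$f(x)=xf(1/x)$. Put
$$
 c(x,y)=\frac1{yf(x/y)},\qquad k(x,y)=(x-y)^2c(x,y).
$$
These functions are symmetric and real analytic, $k$ is homogeneous of degree
one, and $c(x,x)=1/x$. Let $g^f$ be the unitarily invariant metric on $\cD_n$
given by
\begin{equation}\label{eq:metric}
 g^f_\rho(X,Y)=\sum_{i,j}c(\lambda_i,\lambda_j)X_{ij}Y_{ji},\qquad
 \rho=\diag(\lambda_1,\dots,\lambda_n).
\end{equation}
Up to a constant factor, the monotone metrics are the restrictions of the
metrics $g^f$ to $\cD^1_n$ (Petz (1996)).

Divided differences are denoted by square brackets. If $\varphi$ is $C^1$, the
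differential of $\rho\mapsto\varphi(\rho)$ at a diagonal matrix multiplies
$X_{ij}$ by $\varphi[\lambda_i,\lambda_j]$ (see Bhatia (1997)). Therefore
$(\varphi(\rho),\chi(\rho))$ induces $g^f$ whenever
\begin{equation}\label{eq:HP}
 k(x,y)=(\varphi(x)-\varphi(y))(\chi(x)-\chi(y)).
\end{equation}
The pairs $(x^p/p,\,x^{1-p}/(1-p))$ and $(x,\log x)$ correspond in this way to
$$
 f_p(x)=\frac{p(1-p)(x-1)^2}{(x^p-1)(x^{1-p}-1)}\quad(p\ne0,1),\qquad
 f_0(x)=f_1(x)=\frac{x-1}{\log x}.
$$

\begin{Thm}[Hasegawa and Petz (1997), Hasegawa (2003)]\label{thm:range}
For real $p$, the function $f_p$ is operator monotone exactly when
$-1\le p\le2$.
\end{Thm}

The metrics $g^{f_p}$ with $-1\le p\le2$ are the \emph{WYD metrics}. Each of
them is induced by a smooth pair of dimension $n^2$.

\begin{Ex}\label{ex:proj}
Let $p\in[-1,2]\setminus\{0,1\}$, let $C\in H_n$ be positive semidefinite and
set $\ell(\rho)=1+\Tr(C\rho^p)$. Then
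$$
 \Phi(\rho)=\frac{\rho^p}{p\,\ell(\rho)},\qquad
 \Psi(\rho)=\frac{\ell(\rho)(\rho^{1-p}+C)}{1-p}
$$
also induce $g^{f_p}$ on $\cD_n^1$. Indeed
$$
 p(1-p)\Tr\big(\Phi(\rho)\Psi(\sigma)\big)
 =\frac{\ell(\sigma)}{\ell(\rho)}\big(\Tr(\rho^p\sigma^{1-p})-1\big)+\ell(\sigma).
$$
The last bracket vanishes with its first derivatives at $\rho=\sigma$, so the
mixed second derivative there does not depend on $C$. This is an instance of
the conformal-projective change of a divergence, see Matsuzoe (1998).
\end{Ex}

\begin{Ex}\label{ex:mix}
The mean $\frac12(g^{f_0}+g^{f_{1/2}})$ is a monotone metric, with
$k(x,1)=\frac12(x-1)\log x+2(\sqrt x-1)^2$. It is not a WYD metric, because the
functions $x^p(\log x)^j$ are linearly independent. On $\cD_n^1$ it is induced
by
$$
 \Phi(\rho)=\big(\rho^\circ,\,2\sqrt\rho\big),\qquad
 \Psi(\rho)=\big(\tfrac12(\log\rho)^\circ,\,\sqrt\rho\big),
$$
where $X^\circ$ is the traceless part of $X$. This pair has dimension $2n^2-1$.
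\end{Ex}

For real functions the next proposition is the theorem of Gibilisco and Isola
(2004). We need it for complex functions, so we give a proof.

\begin{Prop}\label{prop:complex}
If $\varphi,\chi:(0,\infty)\to\mathbb C$ are $C^1$ and satisfy \eqref{eq:HP},
then $\varphi'(x)=Cx^{p-1}$ and $\chi'(x)=C^{-1}x^{-p}$ for some $C\neq0$ and
$p\in[-1,2]$, and $f=f_p$.
\end{Prop}
\begin{proof}
Dividing \eqref{eq:HP} by $(x-y)^2$ and letting $y\to x$ gives
$\varphi'(x)\chi'(x)=1/x$. So $\theta(u)=e^{u/2}\varphi'(e^u)$ never vanishes,
and for $x=e^u$, $y=e^v$,
$$
 -\sqrt{xy}\;\partial_x\partial_yk(x,y)
 =\frac{\theta(u)}{\theta(v)}+\frac{\theta(v)}{\theta(u)}.
$$
By homogeneity the left hand side is a real function $\psi(u-v)$. For fixed $u$
the continuous function $v\mapsto\theta(u+v)/\theta(v)$ takes its values among
the roots of $z+1/z=\psi(u)$, so it is constant. Hence
$\theta(u)=Ce^{\gamma u}$, and $\gamma^2$ is real because
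$\psi(u)=2\cosh\gamma u$. This gives the formulas for $\varphi'$ and $\chi'$,
with $p=\gamma+\frac12$. If $\gamma$ is real, then $f=f_p$ and Theorem
\ref{thm:range} applies.

Otherwise $\gamma=i\omega$ with $\omega\ne0$ real, and
$$
 -\frac1{f(x)}=\frac{2\sqrt x\cos(\omega\log x)-1-x}{(\frac14+\omega^2)(x-1)^2}.
$$
Since $-1/f$ is operator monotone, L\"owner's theorem says that its
continuation to the upper half-plane has non-negative imaginary part. But at
the boundary point $-s<0$ this imaginary part is a positive multiple of
$\cos(\omega\log s)$, which changes sign.
\end{proof}

If $k(x,y)$ is regarded as the squared distance between two points of a curve,
then
$$
 G_s(x,y)=\tfrac12\big(k(x,s)+k(y,s)-k(x,y)\big)
$$
is the Gram kernel of the chords issuing from $s$, as in Schoenberg (1935).
Define
\begin{align*}
 w_{s,t}(x,y)&=k(s,t)G_s(x,y)-G_s(x,t)G_s(y,t),\\
 \Delta_{s,t}(x,x';y,y')&=w_{s,t}(x,y)w_{s,t}(x',y')-w_{s,t}(x,y')w_{s,t}(x',y).
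\end{align*}
The function $\Delta$ is real analytic and homogeneous on $(0,\infty)^6$. Since
$G_s(t,t)=k(s,t)$, the number $\Delta_{s,t}(x,y;x,y)$ is $k(s,t)$ times the
determinant of the $3\times3$ matrix of $G_s$ at the points $x,y,t$. Up to a
constant, the latter is the Cayley-Menger determinant of $s,t,x,y$.

\begin{Prop}\label{prop:four}
If $\Delta_{1,2}(x,y;x,y)=0$ for all $x,y>0$, then $f=f_p$ for some
$p\in[-1,2]$.
\end{Prop}
\begin{proof}
Let $w=w_{1,2}$, so that $w(x,y)^2=w(x,x)w(y,y)$. Either $w=0$, or
$w(z,z)\neq0$ for some $z$. In the second case the analytic functions
$w(x,y)w(z,z)$ and $w(x,z)w(y,z)$ have the same square and the same non-zero
value at $(z,z)$, so they coincide. In both cases $w(x,y)=\beta(x)\beta(y)$
with $\beta$ analytic and complex valued. With $\alpha=G_1(\cdot,2)$ we get
$$
 k(1,2)\,G_1(x,y)=\alpha(x)\alpha(y)+\beta(x)\beta(y).
$$
As $k(x,y)=G_1(x,x)+G_1(y,y)-2G_1(x,y)$, equation \eqref{eq:HP} holds with
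$\varphi=\alpha+i\beta$ and $\chi=(\alpha-i\beta)/k(1,2)$. Now apply
Proposition \ref{prop:complex}.
\end{proof}

\section{Curvature of monotone metrics}

The curvature of monotone metrics was computed by Dittmann (2000). We need it
in a form that displays the function $w$, and we derive this form directly.

For $\rho\in\cD^1_n$ one has $g^f_\rho(\rho,X)=\Tr X$ and
$g^f_{t\rho}=t^{-1}g^f_\rho$. So the map $(r,\rho)\mapsto r^2\rho/4$ identifies
$\cD_n$ with the cone $dr^2+\frac{r^2}4g^f$ over $\cD_n^1$. By the curvature
formula for a cone, the tensor $\Omega$ that \eqref{eq:Omega} associates with
$(\cD_n^1,g^f)$ is the curvature of $(\cD_n,g^f)$, evaluated on vectors tangent
to $\cD_n^1$. We denote the curvature of $\cD_n$ by $\Omega$ as well.

\begin{Prop}\label{prop:curv}
Let $\rho=\diag(\lambda_1,\dots,\lambda_n)$ have distinct eigenvalues.
\begin{enumerate}
\item[(i)] The $(a,d)$ entry of $\Omega(X,Y)Z$ is a linear combination, with
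coefficients independent of $X,Y,Z$, of the products $X'_{ai}Y'_{ij}Z'_{jd}$,
where $1\le i,j\le n$ and $(X',Y',Z')$ is a permutation of $(X,Y,Z)$.
\item[(ii)] Let $b\ne t$ and $a,a'\notin\{b,t\}$, where $a=a'$ is allowed. With
$\delta_a=(\lambda_a-\lambda_b)(\lambda_a-\lambda_t)$,
$$
 \Omega(e_{ab},e_{ba'})e_{a't}=
 \frac{w_{\lambda_b,\lambda_t}(\lambda_a,\lambda_{a'})}
 {c(\lambda_a,\lambda_t)\,k(\lambda_b,\lambda_t)\,\delta_a\delta_{a'}}\;e_{at}.
$$
\end{enumerate}
\end{Prop}
\begin{proof}
Near $\rho$ the eigenvalues and spectral projections are smooth. Hence the
$2$-jet of the metric at $\rho$ depends only on the $2$-jets of $c$ at the
points $(\lambda_i,\lambda_j)$. By Hermite interpolation and symmetrisation we
may therefore replace $c$ by a symmetric polynomial with the same $2$-jets at
these points. This changes neither $\Omega$ at $\rho$ nor the right hand side
of (ii).

Now $\frac12(k(x,0)+k(y,0)-k(x,y))$ is a symmetric polynomial. Diagonalising
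its matrix of coefficients, we write it as $(F(x),F(y))$, where $F$ is a
polynomial curve in a space $\cH$ as in section 2. Then
$$
 (F(x)-F(s),F(y)-F(s))=G_s(x,y),\qquad (F[x,y],F[x,y])=c(x,y).
$$
So the map $\sigma\mapsto F(\sigma)\in H_n\otimes\cH$ is an isometric immersion
near $\rho$. Its derivatives at $\rho$ are
\begin{align*}
 DF(X)_{il}&=F[\lambda_i,\lambda_l]X_{il},\\
 D^2F(X,Y)_{il}&=\sum_jF[\lambda_i,\lambda_j,\lambda_l](X_{ij}Y_{jl}+Y_{ij}X_{jl}).
\end{align*}
The complexified tangent space is spanned by the vectors
$e_{il}\otimes F[\lambda_i,\lambda_l]$. Therefore
$$
 h(X,Y)_{il}=\sum_j\nu_{ijl}\,(X_{ij}Y_{jl}+Y_{ij}X_{jl}),
$$
where $\nu_{ijl}=\nu_{lji}$ is the component of
$F[\lambda_i,\lambda_j,\lambda_l]$ orthogonal to the non-null vector
$F[\lambda_i,\lambda_l]$. Equation \eqref{eq:gauss} with $W=e_{da}$ gives (i).

By (i), the left hand side of (ii) is a multiple of $e_{at}$. Since
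$h(e_{ab},e_{a't})=0$, equation \eqref{eq:gauss} gives
$$
 g\big(\Omega(e_{ab},e_{ba'})e_{a't},e_{ta}\big)
 =\big(h(e_{ba'},e_{a't}),h(e_{ab},e_{ta})\big)=(\nu_{ba't},\nu_{bat}).
$$
Put $v_a=F(\lambda_a)-F(\lambda_b)$. The vector $F[\lambda_b,\lambda_t]$ is a
non-zero multiple of $v_t$, and $F[\lambda_b,\lambda_a,\lambda_t]$ equals
$v_a/\delta_a$ modulo $v_t$. Thus
$$
 (\nu_{ba't},\nu_{bat})=\frac1{\delta_a\delta_{a'}}
 \Big((v_a,v_{a'})-\frac{(v_a,v_t)(v_{a'},v_t)}{(v_t,v_t)}\Big)
 =\frac{w_{\lambda_b,\lambda_t}(\lambda_a,\lambda_{a'})}
 {k(\lambda_b,\lambda_t)\,\delta_a\delta_{a'}}.
$$
Dividing by $g(e_{at},e_{ta})=c(\lambda_a,\lambda_t)$ proves (ii).
\end{proof}

\begin{Rem}\label{rem:rule}
For sets of indices $\Lambda,\Lambda'$ let $M_{\Lambda\Lambda'}$ be the span of
the $e_{ij}$ with $i\in\Lambda$ and $j\in\Lambda'$. A star stands for the set
of all indices. Suppose that each of $X,Y,Z$ is assigned such a row set and
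column set. Call an ordering of the three \emph{admissible} if the column set
of each factor meets the row set of the next. By (i), only admissible orderings
contribute to $\Omega(X,Y)Z$. Each contribution has its rows in the row set of
the first factor, and its columns in the column set of the last.
\end{Rem}

\section{The main result}

The characterisation follows from a lower bound on the codimension.

\begin{Prop}\label{prop:bound}
Suppose that $f\neq f_p$ for all $p\in[-1,2]$. If a $C^2$ pair of codimension
$m$ induces $g^f$ on a non-empty open set $\cU\subset\cD_n^1$, then
$$
 40\,m\ge q(n-50q)\qquad\text{for every integer } q\ge1 .
$$
\end{Prop}
\begin{proof}
We may assume $n>50q$. Write $g=g^f$.

\medskip\noindent Step 1. \emph{Choice of the point and of four tangent vectors.}
\medskip

By Proposition \ref{prop:four}, neither $\Delta_{s,t}(x,x';x,x')$ nor
$\Delta_{s,t}(x,x';y,y')$ vanishes identically. These functions are analytic
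and homogeneous. So there is a dense set of probability vectors
$(\lambda_1,\dots,\lambda_n)$ with distinct entries such that the first
function is non-zero at any four distinct entries, and the second at any six.
Unitary conjugations are isometries, so we may assume that $\cU$ contains a
diagonal matrix. It then contains a matrix
$\rho=\diag(\lambda_1,\dots,\lambda_n)$ with the properties just listed. We
work at this point, with $K$ and $A$ given by Proposition \ref{prop:gauss}.

For $\alpha=1,\dots,q$ choose indices $i_\alpha,b_\alpha,b'_\alpha$ and
two-element sets of indices $J_\alpha,L_\alpha$, using $7q$ distinct indices in
all. Let $I,B,B',J,L$ be the respective unions over $\alpha$, and let $T$ be
the set of the other $n-7q$ indices. Define the traceless matrices
\begin{align*}
 X&=\sum_\alpha\sum_{j\in J_\alpha}e_{i_\alpha j}\in M_{IJ},&
 Y&=\sum_\alpha\sum_{l\in L_\alpha}e_{l\,i_\alpha}\in M_{LI},\\
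 P&=\sum_\alpha\sum_{j\in J_\alpha}e_{j\,b_\alpha}\in M_{JB},&
 Q&=\sum_\alpha\sum_{l\in L_\alpha}e_{l\,b'_\alpha}\in M_{LB'}.
\end{align*}
We also use the transposes $P^\top\in M_{BJ}$ and $Q^\top\in M_{B'L}$.

\medskip\noindent Step 2. \emph{Three isomorphisms.}
\medskip

By Proposition \ref{prop:curv}, for each $\alpha$ and each $t\in T$ the
operator $\Omega(Y,X)$ maps $M_{J_\alpha\{t\}}$ into $M_{L_\alpha\{t\}}$. Up to
non-zero row and column factors its matrix there is
$$
 \big(w_{\lambda_{i_\alpha},\lambda_t}(\lambda_l,\lambda_j)\big)
 _{l\in L_\alpha,\ j\in J_\alpha},
$$
which is invertible by the choice of $\rho$. In the same way
$\Omega(P,P^\top)$ preserves each $M_{J_\alpha\{t\}}$, the operator
$\Omega(Q,Q^\top)$ preserves each $M_{L_\alpha\{t\}}$, and both are invertible
there. In these two cases the determinants are non-zero multiples of values of
$\Delta_{s,t}(x,x';x,x')$.

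By Remark \ref{rem:rule}, $\Omega(Q,Q^\top)$ also preserves $M_{TL}$. It is
skew-adjoint, and $g$ puts $M_{LT}$ and $M_{TL}$ in duality, so it is
invertible on $M_{TL}$. We have shown that
$$
 \Omega(Y,X):M_{JT}\to M_{LT},
$$
$$
 \Omega(P,P^\top):M_{JT}\to M_{JT},\qquad
 \Omega(Q,Q^\top):M_{TL}\to M_{TL}
$$
are isomorphisms.

\medskip\noindent Step 3. \emph{The action of $K_X$ and $K_Y$.}
\medskip

Put $\hat J=J\cup B$, $\hat L=L\cup B'$ and
$\cC_\Lambda=M_{\Lambda*}+M_{*\Lambda}$. We claim that there are subspaces
$\mathcal Z\subset M_{JT}$ and $\mathcal W\subset M_{TL}$, each of codimension
at most $18m$, such that
\begin{align}
 K_X\mathcal Z&\subset\cC_{\hat J}+M_{I*},& K_Y\mathcal Z&\subset\cC_{\hat J},
 \label{eq:Z}\\
 K_Y\mathcal W&\subset\cC_{\hat L}+M_{*I},& K_X\mathcal W&\subset\cC_{\hat L}.
 \label{eq:W}
\end{align}

Consider the $u\in M_{JT}$ that satisfy \eqref{eq:cond} for both triples
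$(X,P,P^\top)$ and $(Y,P,P^\top)$. The two triples involve four vectors and
five pairs of vectors. This makes nine linear equations, each with values in a
space of dimension $2m$, so the solutions form a subspace of codimension at
most $18m$. Let $\mathcal Z$ be its image under $\Omega(P,P^\top)$. By Step 2
it has the same codimension.

The only admissible orderings of $u\in M_{JT}$ and two of $X,Y,P,P^\top$ are
$(Y,X,u)$ and $(P,P^\top,u)$. Hence $\Omega(S,P)u=\Omega(P^\top,S)u=0$ for
$S\in\{X,Y\}$. For a solution $u$, Lemma \ref{lem:jacobi} thus reduces to
$$
 K_S\,\Omega(P,P^\top)u
 =\Omega(P,P^\top)K_Su+\Omega(P^\top,S)K_Pu+\Omega(S,P)K_{P^\top}u .
$$
Apply Remark \ref{rem:rule} to each term on the right, treating $K_Su$, $K_Pu$
or $K_{P^\top}u$ as an arbitrary matrix $v$. An ordering that begins or ends
with $P$ or $P^\top$ contributes an element of $\cC_{\hat J}$. In every other
ordering, $P$ or $P^\top$ stands between $S$ and $v$. Since $I$ and $L$ are
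disjoint from $\hat J$, the only admissible ordering of this kind is $(X,P,v)$.
It occurs only for $S=X$, and it contributes an element of $M_{I*}$. This
proves \eqref{eq:Z}.

For \eqref{eq:W} use $u\in M_{TL}$ and the triples $(S,Q,Q^\top)$, and let
$\mathcal W$ be the image of the space of solutions under $\Omega(Q,Q^\top)$.
The only admissible orderings of $u$ and two of $X,Y,Q,Q^\top$ are $(u,Y,X)$
and $(u,Q,Q^\top)$. So the last displayed identity holds with $Q$ in place of
$P$. On its right hand side, the only admissible ordering that neither begins
nor ends with $Q$ or $Q^\top$ is $(v,Q^\top,Y)$, which contributes an element
of $M_{*I}$. This proves the claim.

\medskip\noindent Step 4. \emph{Comparison of ranks.}
\medskip

By Step 2, the bilinear form $\beta(Z,W)=g(\Omega(Y,X)Z,W)$ on
$M_{JT}\times M_{TL}$ is non-degenerate. Its restriction to
$\mathcal Z\times\mathcal W$ therefore has rank at least $2q(n-7q)-36m$.

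For $Z\in M_{JT}$ we have $g(X,Z)=g(Y,Z)=0$, hence $\Omega(Y,X)Z=R(Y,X)Z$. By
\eqref{eq:KA},
$$
 \beta(Z,W)=-g(K_XZ,K_YW)+g(K_YZ,K_XW)+(A_XZ,A_YW)-(A_YZ,A_XW).
$$
Each of the last two terms has rank at most $2m$. Expand the first two by
\eqref{eq:metric}, for $Z\in\mathcal Z$ and $W\in\mathcal W$. Each ordered pair
of indices $(i,j)$ gives a form of rank at most one. By \eqref{eq:Z} and
\eqref{eq:W}, the pair contributes to the second term only if $\{i,j\}$ meets
both $\hat J$ and $\hat L$. These sets are disjoint and have $3q$ elements
each, so there are $18q^2$ such pairs. The first term involves only these pairs
and the $qn$ pairs with $i\in I$. Altogether
$$
 2q(n-7q)-36m\le(qn+18q^2)+18q^2+4m,
$$
that is $40m\ge qn-50q^2$.
\end{proof}

We can now prove the characterisation theorem.

\begin{Thm}\label{thm:main}
Let $n\ge91$, let $\cU\subset\cD_n^1$ be open and non-empty, and let $V$ be a
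real vector space with
$$
 n^2\le\dim V\le\max\Big\{n^2,\ n^2+\frac{n^2}{8000}-2\Big\}.
$$
The monotone metric $g^f$ is induced on $\cU$ by some $C^2$ maps
$\Phi:\cU\to V$, $\Psi:\cU\to V^*$ if and only if $f=f_p$ for some
$p\in[-1,2]$. In particular this holds for $V=V^*=H_n$.
\end{Thm}
\begin{proof}
If $f=f_p$, take the pair of dimension $n^2$ from section 3 and add zero
components.

Suppose that $f$ is none of the $f_p$ and that such a pair exists. Its
codimension is $m=\dim V-n^2+1$. Proposition \ref{prop:bound} with $q=1$ gives
$m\ge41/40$, so $\dim V>n^2$. Next let $q\ge1$ be an integer nearest to
$n/100$. Then
$$
 q(n-50q)=\frac{n^2}{200}-50\Big(q-\frac n{100}\Big)^2\ge\frac{n^2}{200}-\frac{25}2,
$$
so $\dim V\ge n^2+n^2/8000-21/16$. The two inequalities together contradict the
hypothesis on $V$.
\end{proof}

\begin{Cor}
Let $n\ge91$. If a non-empty open subset of $(\cD_n^1,g^f)$ has a $C^2$
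isometric immersion into a smooth dually flat manifold of dimension at most
$\max\{n^2,\ n^2+n^2/8000-2\}$, then $g^f$ is a WYD metric.
\end{Cor}
\begin{proof}
Locally a dually flat metric is $\sum_id\theta^i\otimes d\eta_i$, where
$\theta,\eta$ are dual affine coordinates (Amari and Nagaoka (2000)). Compose
these with the immersion, and add zero components if necessary.
\end{proof}

\begin{Rem}
Theorem \ref{thm:main} is false for $C^1$ maps. Since $f(x)\le\max\{1,x\}$, we
have $c(x,y)>1$ for $x,y<1$. So the inclusion of $(\cD_n^1,g^f)$ in the
euclidean space $H_n$ is a strictly short embedding of codimension one. By the
theorem of Nash (1954) and Kuiper (1955) there is then a $C^1$ isometric
immersion $\Phi:\cD_n^1\to H_n$. Thus every monotone metric is induced by a
$C^1$ pair $(\Phi,\Phi)$ of dimension $n^2$.
\end{Rem}

\section{Covariant pairs}

\begin{Def}
A pair defined on $\cD_n^1$ is \emph{covariant} if there is a continuous
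representation $\pi$ of $U(n)$ on $V$, with dual representation $\pi'$, such
that
$$
 \Phi(u\rho u^*)=\pi(u)\Phi(\rho),\qquad \Psi(u\rho u^*)=\pi'(u)\Psi(\rho)
$$
for all $u$ and $\rho$. Let $N_n(f)$ be the least dimension of a covariant
$C^1$ pair that induces $g^f$. Let $r(f)$ be the least $r$ such that
\begin{equation}\label{eq:sum}
 k(x,y)=\sum_{\alpha=1}^r(\varphi_\alpha(x)-\varphi_\alpha(y))
 (\chi_\alpha(x)-\chi_\alpha(y))
\end{equation}
for some real $C^1$ functions. The minimum of the empty set is $\infty$.
\end{Def}

By Proposition \ref{prop:complex}, the WYD metrics are those with $r(f)=1$.
Define the \emph{index} of a real symmetric matrix as the larger of the numbers
of its positive and of its negative eigenvalues. Let $\sigma(f)$ be the
supremum of the indices of the matrices $(G_1(x_i,x_j))$, over all finite
families of positive numbers.

\begin{Lem}\label{lem:index}
$r(f)\le\sigma(f)$.
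\end{Lem}
\begin{proof}
If $\sigma=\sigma(f)$ is finite, the kernel $G_1$ has finite rank. Choose an
invertible matrix $\Gamma=(G_1(x_i,x_j))$ whose size is this rank. Then
$G_1(x,y)=\sum_{i,j}G_1(x,x_i)(\Gamma^{-1})_{ij}G_1(x_j,y)$. Diagonalising
$\Gamma^{-1}$ gives
$$
 G_1(x,y)=\sum_{\alpha=1}^\sigma
 \big(a_\alpha(x)a_\alpha(y)-b_\alpha(x)b_\alpha(y)\big)
$$
with real analytic functions, some of which may be zero. So \eqref{eq:sum}
holds with $\varphi_\alpha=a_\alpha+b_\alpha$ and
$\chi_\alpha=a_\alpha-b_\alpha$.
\end{proof}

\begin{Lem}\label{lem:rep}
Let $n\ge5$ and $d_n=\binom n2\binom{n-2}2+n(n-1)$. If $N_n(f)<d_n$, then every
matrix $(G_1(x_i,x_j))$ of size at most $n-1$ has index at most
$N_n(f)/(n^2-1)$.
\end{Lem}
\begin{proof}
Take a covariant pair of dimension $N_n(f)$. Both maps take values among the
vectors fixed by the centre of $U(n)$, so by minimality the centre acts
trivially on $V$. The highest weight $\mu$ of a non-trivial irreducible
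component of $V\otimes\mathbb C$ is therefore a non-zero, non-increasing
integer vector with sum zero. Its partial sums $s_1,\dots,s_{n-1}$ form a
concave sequence of positive integers.

If $s_j\ge2$ for all $2\le j\le n-2$, then $\mu$ dominates both
$(1,1,0,\dots,0,-1,-1)$ and $(1,0,\dots,0,-1)$. All permutations of these two
vectors are then weights (Humphreys (1972), \S21.3). There are $d_n$ of them,
which is too many. So $s_j=1$ for some $2\le j\le n-2$. By concavity all $s_j$
equal $1$, and $\mu=(1,0,\dots,0,-1)$. Thus $V$ is the sum of a trivial
representation and of $s\le N_n(f)/(n^2-1)$ copies of the traceless
self-adjoint matrices. We identify each copy with its dual by the trace.

Let $\rho=\diag(\lambda_1,\dots,\lambda_n)$ be the density matrix proportional
to $\diag(x_1,\dots,x_{n-1},1)$. The matrix components $\Phi_\alpha(\rho)$ and
$\Psi_\alpha(\rho)$ commute with the diagonal unitaries. So they are diagonal,
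with entries $\phi_{\alpha j}$ and $\psi_{\alpha j}$. For $j\ne l$ put
$H=e_{jl}+e_{lj}$. In the direction $i[H,\rho]$ the components have derivatives
$i[H,\Phi_\alpha(\rho)]$ and $i[H,\Psi_\alpha(\rho)]$, and the trivial
components have derivative zero. Evaluating the metric on this vector gives
$$
 k(\lambda_j,\lambda_l)=\sum_{\alpha=1}^s
 (\phi_{\alpha j}-\phi_{\alpha l})(\psi_{\alpha j}-\psi_{\alpha l}).
$$
Hence $(G_{\lambda_n}(\lambda_j,\lambda_l))_{j,l<n}$ is a Gram matrix of
vectors in a space of signature $(s,s)$, and its index is at most $s$. By
homogeneity it is a positive multiple of $(G_1(x_j,x_l))$. Passing to a
principal submatrix does not increase the index.
\end{proof}

\begin{Thm}\label{thm:cov}
\begin{enumerate}
\item[(i)] If $n\ge5$ and $N_n(f)<2n^2-2$, then $g^f$ is a WYD metric. There is
a monotone metric, not of WYD type, with $N_n(f)\le2n^2-1$ for all $n$.
\item[(ii)] For every $f$ one has $\lim_{n\to\infty}N_n(f)/n^2=r(f)$.
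\item[(iii)] $r(f)$ is finite if and only if $(x-1)^2/f(x)$ is a finite linear
combination of functions $x^p(\log x)^j$, with $p\in\mathbb C$ and
$j=0,1,2,\dots$
\end{enumerate}
\end{Thm}
\begin{proof}
(i) For $n\ge5$ we have $d_n\ge\frac52n(n-1)>2n^2-2$. By Lemma \ref{lem:rep},
the matrix of $G_1$ at any three points $x,y,2$ has index at most one, so it is
singular. Hence $\Delta_{1,2}(x,y;x,y)=0$, and Proposition \ref{prop:four}
applies. For the second assertion, note that the pair of Example \ref{ex:mix}
is covariant.

(ii) The functional calculus applied to \eqref{eq:sum} gives
$N_n(f)\le r(f)n^2$. If $s\le\sigma(f)$ is an integer, Lemma \ref{lem:rep}
gives $N_n(f)\ge\min\{d_n,s(n^2-1)\}$ for all large $n$. Since
$d_n/n^2\to\infty$, Lemma \ref{lem:index} yields
$\liminf N_n(f)/n^2\ge\sigma(f)\ge r(f)$.

(iii) We use the classical argument for the Levi-Civita functional equation.
Put $\kappa(u)=k(e^u,1)=(e^u-1)^2/f(e^u)$, so that
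$\kappa(u+v)=e^vk(e^u,e^{-v})$. If \eqref{eq:sum} holds, the translates of
$\kappa$ span a finite dimensional space, which then contains all the
derivatives of $\kappa$. So $\kappa$ solves a linear differential equation with
constant coefficients, and it is a linear combination of functions $u^je^{pu}$.
Conversely, if $\kappa$ has this form, then $k(x,y)=y\kappa(\log x-\log y)$ is
a kernel of finite rank. The same holds for $G_1$, and
$r(f)\le\sigma(f)<\infty$.
\end{proof}

\begin{Rem}
For the Bures metric, $f(x)=(1+x)/2$, the function $\kappa$ has a pole at
$i\pi$. Hence $r(f)=\infty$ and $N_n(f)/n^2\to\infty$.
\end{Rem}

\section{Concluding remarks}

Theorem \ref{thm:main} needs some lower bound on $n$. Fujiwara (2020) proved
that for $n=2$ every monotone metric has a local dually flat structure, so that
it is induced on some open set by a pair of dimension three. We have not tried
to optimise the numbers $91$ and $8000$. For $3\le n\le90$ our argument does
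not decide whether arbitrary $C^2$ pairs with values in $H_n$ can induce
monotone metrics outside the WYD family.

For large $n$, the least dimension of a $C^2$ pair that induces such a metric
lies between $n^2+n^2/8000-2$ and $2n^2-1$. For covariant pairs and $n\ge5$ it
is $2n^2-2$ or $2n^2-1$. We do not know whether it is asymptotic to $2n^2$
without covariance.

\section*{References}
\begingroup\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Amari, S. and Armstrong, J. (2014). Curvature of Hessian manifolds,
\emph{Differential Geometry and its Applications}, \textbf{33}, 1--12
[arXiv:1312.1103].

Amari, S. and Nagaoka, H. (2000). \emph{Methods of Information Geometry},
American Mathematical Society and Oxford University Press.

Bhatia, R. (1997). \emph{Matrix Analysis}, Springer, New York.

Dittmann, J. (2000). On the curvature of monotone metrics and a conjecture
concerning the Kubo-Mori metric, \emph{Linear Algebra and its Applications},
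\textbf{315}, 83--112.

Fujiwara, A. (2020). Dually flat structures induced from monotone metrics on a
two-level quantum state space, \emph{European Physical Journal Plus},
\textbf{135}, doi:10.1140/epjp/s13360-020-00877-9.

Gibilisco, P. and Isola, T. (2004). On the characterisation of paired monotone
metrics, \emph{Annals of the Institute of Statistical Mathematics},
\textbf{56}, 369--381 [math/0303059].

Grasselli, M.R. (2004). Duality, monotonicity and the Wigner-Yanase-Dyson
metrics, \emph{Infinite Dimensional Analysis, Quantum Probability and Related
Topics}, \textbf{7}, 215--232 [math-ph/0212022].

Hasegawa, H. (2003). Dual geometry of the Wigner-Yanase-Dyson information
content, \emph{Infinite Dimensional Analysis, Quantum Probability and Related
Topics}, \textbf{6}, 413--430.

Hasegawa, H. and Petz, D. (1997). Non-commutative extension of information
geometry, II, \emph{Quantum Communication, Computing and Measurement},
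109--118, Plenum Press, New York.

Hitchin, N.J. (1997). The moduli space of special Lagrangian submanifolds,
\emph{Annali della Scuola Normale Superiore di Pisa}, \textbf{25}, 503--515.

Humphreys, J.E. (1972). \emph{Introduction to Lie Algebras and Representation
Theory}, Springer, New York.

Jen\v cov\'a, A. (2003). Flat connections and Wigner-Yanase-Dyson metrics,
\emph{Reports on Mathematical Physics}, \textbf{52}, 331--351
[math-ph/0307057].

Kuiper, N.H. (1955). On $C^1$-isometric imbeddings I, II, \emph{Indagationes
Mathematicae}, \textbf{17}, 545--556, 683--689.

Lauritzen, S.L. (1987). Statistical manifolds, \emph{Differential Geometry in
Statistical Inference}, 163--216, Institute of Mathematical Statistics,
Hayward.

Lesniewski, A. (2026). Constant curvature monotone metrics on quantum state
spaces, preprint [arXiv:2612.37330].

Marugame, T. (2021). The Bonnet theorem for statistical manifolds
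[arXiv:2103.10102].

Matsuzoe, H. (1998). On realization of conformally-projectively flat
statistical manifolds and the divergences, \emph{Hokkaido Mathematical
Journal}, \textbf{27}, 409--421.

Nash, J. (1954). $C^1$ isometric imbeddings, \emph{Annals of Mathematics},
\textbf{60}, 383--396.

Petz, D. (1996). Monotone metrics on matrix spaces, \emph{Linear Algebra and
its Applications}, \textbf{244}, 81--96.

Schoenberg, I.J. (1935). Remarks to Maurice Fr\'echet's article ``Sur la
d\'efinition axiomatique d'une classe d'espaces distanci\'es vectoriellement
applicable sur l'espace de Hilbert'', \emph{Annals of Mathematics},
\textbf{36}, 724--732.

Shima, H. (2007). \emph{The Geometry of Hessian Structures}, World Scientific,
Singapore.
\endgroup

\end{document}
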